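# Limit cycles of gradient methods with selection technique for generic inconsistent split feasibility problems in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constant-stepsize gradient method that selects the remotest set of each family, applied to a multiple-sets split feasibility problem without a solution. The spaces are finite-dimensional, the proximity function is coercive, and each family has a common point. The closed convex sets are otherwise arbitrary. For almost every linear operator, and almost all small offsets added to the distances in the selection rule, every run converges to a cycle and its selections become periodic. An analogous theorem holds for weighted remotest-set projections onto randomly rotated sets. If the operator or the rotations are not generic, every run still accumulates on a cycle for almost all offsets or weights, but convergence can fail. We construct four convex sets in $\mathbb R^{12}$ that admit a bounded run converging to no cycle, for a set of weights, or of offsets, of positive measure.

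**Keywords:** Multiple-sets split feasibility problem; inconsistent problem; gradient method; remotest-set control; limit cycle

**Mathematics Subject Classifications:** 47J25; 65K05; 90C25; 37B10

## 1. Introduction

Split feasibility models are used in image reconstruction and radiation therapy planning [1,2]. In these applications, noise or conflicting requirements often leave the model without a solution. One therefore needs to know what an algorithm does when the problem is inconsistent.

Let $H_1,H_2$ be Euclidean spaces and let $A:H_1\to H_2$ be linear. Let $C_1,\dots,C_s\subset H_1$ and $Q_1,\dots,Q_t\subset H_2$ be nonempty closed convex sets. The multiple-sets split feasibility problem (MSSFP) asks for

$$x\in\bigcap_{i=1}^sC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^tQ_j.\tag{1}$$

Its solutions are the zeros of the proximity function

$$F(x)=\max_i d(x,C_i)+\max_j d(Ax,Q_j).$$

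Yao, Postolache and Zhu [3] proposed selecting indices $i_n,j_n$ that attain the two maxima at $x_n$ and setting

$$x_{n+1}=x_n-\tau_n\big((I-P_{C_{i_n}})x_n+A^*(I-P_{Q_{j_n}})Ax_n\big).\tag{2}$$

They studied (2) and an anchored variant for consistent problems. With a single family, (2) is the classical method of remotest-set projections.

The inconsistent case is well understood for cyclic and simultaneous projections. If one set is bounded, cyclic projections converge to a cycle [4], and simultaneous projections converge to a least-squares solution [5]; see the survey [6]. For remotest-set control, the published results that we know give an error horizon for linear systems [7], or boundedness under arbitrary controls [8,9]. The difficulty is that (2) is discontinuous and the order of the projections is itself unknown.

The closest results concern piecewise contractions. Nogueira, Pires and Rosales [10] proved that piecewise contractions of an interval are asymptotically periodic for almost all positions of the discontinuities. Gaivão [11] obtained exceptional sets of Hausdorff dimension zero on the interval. Genericity results in higher dimensions, under further hypotheses, appear in [12,13]. These results do not apply to (2), whose branches are only nonexpansive and need be neither smooth nor injective.

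We say that $\{x_n\}$ *converges to a cycle* if, for some $m\ge1$, each subsequence $\{x_{km+l}\}_k$ converges. Our purpose is to decide whether this is the typical behaviour of (2) for arbitrary convex sets. We assume that (1) is inconsistent and $F$ is coercive, use a constant stepsize in the usual range, and add small fixed offsets to the distances being compared. We prove three statements.

* For every $A$ and almost all offsets, every run accumulates on a cycle (Theorem 3.1).
* If each family has a common point, then for almost every $A$ and almost all offsets, every run converges to a cycle (Theorem 3.2). Theorem 3.3 is the counterpart for one family.
* In the second statement, "almost every $A$" cannot be replaced by "every $A$" (Theorem 3.4).

The positive results rest on two facts. First, along uniformly recurrent trajectories, the last $n$ selections determine the current residual up to an exponentially small error. Second, although cycles have no variational characterization in general [14], they depend on $A$ through a monotone relation. Monotone relations are generically single-valued, a principle going back to Zarantonello [15].

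## 2. Preliminaries

The projection onto a nonempty closed convex set $D$ satisfies $\langle y-P_Dy,\,p-P_Dy\rangle\le0$ for $p\in D$. Consequently,

$$\langle y-P_Dy,\,y-p\rangle\ge\|y-P_Dy\|^2,\qquad p\in D,\tag{3}$$

and both $P_D$ and $I-P_D$ are firmly nonexpansive.

A *system* on a Euclidean space $H$ consists of a finite alphabet $E$, a number $\tau>0$, linear maps $B_e$ from $H$ to Euclidean spaces, and nonempty closed convex subsets $D_e$ of those spaces, for $e\in E$. We require

$$\kappa:=\tau\big(2-\tau\max_e\|B_e\|^2\big)>0,$$

and we put

$$R_ex=(I-P_{D_e})B_ex,\qquad T_ex=x-\tau B_e^*R_ex.$$

A *trajectory* is a sequence $(x_n,e_n)_{n\in\mathbb Z}$ with $x_{n+1}=T_{e_n}x_n$. Its *symbols* are the $e_n$ and its *residuals* are the $R_{e_n}x_n$. A periodic trajectory is a *cycle*, and it is *proper* if some residual is nonzero. The system is *rigid* if distinct proper cycles have distinct symbol sequences.

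**Lemma 2.1:** *For all $e$, $x$ and $x'$, with $v=x-x'$,*

$$\|T_ex-T_ex'\|^2\le\|v\|^2-\kappa\|R_ex-R_ex'\|^2,\tag{4}$$

$$|\langle T_ex-x,v\rangle|\le\tau\big(\|R_ex\|+\|B_ev\|\big)\|R_ex-R_ex'\|.\tag{5}$$

*Two cycles with the same symbols have the same residuals. They differ by a constant vector orthogonal to all their increments $x_{n+1}-x_n$.*

**Proof:** Write $R=R_ex$ and $R'=R_ex'$. Inequality (4) follows from $\langle R-R',B_ev\rangle\ge\|R-R'\|^2$.

Put $w=P_{D_e}B_ex-P_{D_e}B_ex'$. Then $\langle R,w\rangle\ge0\ge\langle R',w\rangle$, so

$$0\le\langle R,w\rangle\le\langle R-R',w\rangle\le\|R-R'\|\,\|B_ev\|.$$

Since $B_ev=w+R-R'$, this gives (5).

For two cycles with the same symbols, $\|x_n-x_n'\|$ is periodic and nonincreasing, hence constant. The last assertions now follow from (4) and (5). ∎

If $v_{k+1}=v_k-\tau g_k$ and $\{v_k\}$ is periodic, then summing over a period gives

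$$\sum g_k=0,\qquad\sum\langle g_k,v_k\rangle=\frac\tau2\sum\|g_k\|^2.\tag{6}$$

Sequence spaces carry the product topology. A nonempty compact shift-invariant set is *minimal* if it has no proper subset with these properties. Every nonempty compact invariant set contains a minimal set. In a minimal set, every element is a limit of arbitrarily late shifts of any other.

A *subshift* is a nonempty closed shift-invariant set $\Sigma\subset E^{\mathbb Z}$. We write $\mathcal L_n(\Sigma)$ for its set of words of length $n$, and $h(\Sigma)=\lim n^{-1}\log|\mathcal L_n(\Sigma)|$ for its entropy. We use the convention $\log0=-\infty$.

**Lemma 2.2:** *If $\Sigma$ is infinite, there are letters $e\ne e'$ for which the sets $W_n=\{\omega\in\mathcal L_n(\Sigma):\omega e,\ \omega e'\in\mathcal L_{n+1}(\Sigma)\}$ satisfy*

$$\limsup_{n\to\infty}n^{-1}\log|W_n|\ge h(\Sigma).\tag{7}$$

**Proof:** By the Morse–Hedlund theorem [16], the differences $|\mathcal L_{n+1}|-|\mathcal L_n|$ are all at least $1$. Summing them shows that their upper exponential growth rate is at least $h(\Sigma)$. Each difference is at most the sum of $|W_n|$ over the finitely many pairs $e\ne e'$. ∎

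The next lemma is a covering argument of the kind used in [11], but it allows positive entropy.

**Lemma 2.3:** *Let $Z\subset\mathbb R$, $\Gamma>0$ and $\rho\in(0,1)$. Suppose that each $z\in Z$ is assigned a subshift $\Sigma_z$ and sets $W_n(z)\subset\mathcal L_n(\Sigma_z)$ satisfying (7). If*

$$W_n(z)\cap W_n(z')\ne\emptyset\ \Longrightarrow\ |z-z'|\le\Gamma\rho^n,$$

*then $Z$ has Hausdorff dimension zero.*

**Proof:** Fix $\eta>0$. For each $z$, choose $k$ with $k^{-1}\log|\mathcal L_k(\Sigma_z)|<h(\Sigma_z)+\eta$. Divide $Z$ into countably many classes according to $k$ and the set $\mathcal L=\mathcal L_k(\Sigma_z)$.

Fix a class and put $h_0=k^{-1}\log|\mathcal L|$. Its subshifts together contain at most $|\mathcal L|^{\lceil n/k\rceil}\le|\mathcal L|\exp(h_0n)$ words of length $n$. Let $Z_n$ consist of the members of the class with $|W_n(z)|\ge\exp((h_0-\eta)n)$. By (7), each member belongs to infinitely many $Z_n$.

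Points of $Z_n$ more than $\Gamma\rho^n$ apart have disjoint sets $W_n$. Hence $Z_n$ is covered by at most $|\mathcal L|\exp(\eta n)$ intervals of length $2\Gamma\rho^n$. Each class therefore has dimension at most $\eta/\log(1/\rho)$, and so does $Z$. Let $\eta\to0$. ∎

## 3. Main results

Let $\Pi_i$ and $\Pi_j'$ be the orthogonal projectors onto the orthogonal complements of the lineality spaces of $C_i$ and $Q_j$. Put

$$L(A)=\max_{i,j}\|\Pi_i+A^*\Pi_j'A\|\le1+\|A\|^2.$$

We use the following conditions.

* **(C1)** Problem (1) has no solution, and $F(x)\to\infty$ as $\|x\|\to\infty$.
* **(C2)** $\tau>0$ and $\tau L(A)<2$.

Coercivity holds, for example, if some $C_i$ is bounded. Under (C1), $\gamma:=\min F>0$.

**Algorithm 3.1:** Fix offsets $a_1,\dots,a_s,b_1,\dots,b_t\in[0,\gamma/2)$. Take $u,x_0\in H_1$ and $\alpha_n\in[0,1)$ with $\alpha_n\to0$. Given $x_n$, select

$$i_n\in\arg\max_i\{d(x_n,C_i)+a_i\},\qquad j_n\in\arg\max_j\{d(Ax_n,Q_j)+b_j\},$$

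and compute

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big[x_n-\tau\big((I-P_{C_{i_n}})x_n+A^*(I-P_{Q_{j_n}})Ax_n\big)\Big].$$

A *run* is any sequence obtained in this way, with arbitrary $u$, $x_0$, $\{\alpha_n\}$ and tie-breaking. The choice $\alpha_n\equiv0$ is allowed.

**Remark 3.1:** When all $C_i=H_1$, the self-adaptive stepsize of [3] equals $\lambda_n/2$, where $\lambda_n$ is its relaxation parameter. In general, that stepsize is unsuitable for inconsistent problems. For $C_1=\{1\}$, $Q_1=\{-1\}$, $A=1$ and $\lambda_n=1$, it gives $x_{n+1}=(x_n-1/x_n)/2$. This is the chaotic map $\cot\theta\mapsto\cot2\theta$. We therefore use a constant stepsize.

Algorithm 3.1 corresponds to the system

$$e=(i,j),\qquad B_ex=(\Pi_ix,\Pi_j'Ax),\qquad D_e=C_i\times Q_j.\tag{8}$$

Indeed, $R_ex=\big((I-P_{C_i})x,(I-P_{Q_j})Ax\big)$ and $\max_e\|B_e\|^2=L(A)$, and the expression in square brackets is $T_{(i_n,j_n)}x_n$.

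We first consider an arbitrary system. For a minimal set $M$ of trajectories, let $V(M)$ be the span of all their increments. By minimality, all points of all trajectories in $M$ lie in one translate of $V(M)$.

**Lemma 3.1:** *There is an integer $K\ge1$ such that each trajectory in $M$ has $\|x_n\|\le K$ for all $n$, and each $y\in V(M)$ can be written, for every $k$, as*

$$y=\sum_{l=k}^{k+K-1}\theta_l(x_{l+1}-x_l),\qquad0\le\theta_l\le K\|y\|.\tag{9}$$

**Proof:** The bound follows from compactness and invariance. Fix a trajectory in $M$ and a unit vector $y\in V(M)$. Then $\langle y,x_{n+1}-x_n\rangle>0$ for some $n\ge0$. Otherwise $\langle y,x_n\rangle$ would be nonincreasing and bounded, so its increments would tend to zero. Minimality would then give $y\perp V(M)$.

By compactness of $M$ and of the unit sphere, there are $N$ and $\delta>0$ such that $\max_{0\le n<N}\langle y,x_{n+1}-x_n\rangle\ge\delta$ for all such trajectories and vectors. The convex hull of any $N$ consecutive increments thus contains the ball of radius $\delta$ about $0$ in $V(M)$. This gives (9). ∎

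We then say that $M$ has *order* $K$. The next lemma takes the place of contractivity. Its second assertion compares different minimal sets, which may lie in different affine subspaces.

**Lemma 3.2:** *For each $K$ there are $\Gamma>0$ and $\rho\in(0,1)$ with the following property. Let $(x_l,e_l)\in M$ and $(x_l',e_l')\in M'$, where $M,M'$ are minimal sets of order $K$. Suppose $e_l=e_l'$ for $0\le l<n$.*

1. *If $M=M'$, then $\|x_n-x_n'\|\le\Gamma\rho^n$.*
2. *If $e_n=e_n'$, then $\|R_{e_n}x_n-R_{e_n}x_n'\|\le\Gamma\rho^n$.*

**Proof:** Below, $\Gamma$ denotes constants depending only on $K$ and the system. Put

$$v_l=x_l-x_l',\qquad\Delta_l=v_{l+1}-v_l,\qquad\Phi_k=\|v_k\|^2-\|v_n\|^2.$$

By (4), $\Phi_k$ is nonnegative and nonincreasing for $0\le k\le n$. Fix $0\le k\le n-K$, put $\delta=\Phi_k-\Phi_{k+K}$, and let $l$ range over $k,\dots,k+K-1$.

By (4), the two residuals at time $l$ differ by at most $\Gamma\sqrt\delta$. Hence $\|\Delta_l\|+\|v_l-v_k\|\le\Gamma\sqrt\delta$, and

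$$-2\langle v_k,\Delta_l\rangle=\|v_l\|^2-\|v_{l+1}\|^2+\|\Delta_l\|^2+2\langle v_l-v_k,\Delta_l\rangle\le\Gamma\delta.\tag{10}$$

By (5), $|\langle x_{l+1}'-x_l',v_l\rangle|\le\Gamma\sqrt\delta$. The same bound then holds with $v_k$ in place of $v_l$. Applying (9) in $M'$, we get

$$|\langle v_k,y\rangle|\le\Gamma\sqrt\delta\,\|y\|,\qquad y\in V(M').\tag{11}$$

Next, apply (9) in $M$ to write $x_n-x_k=\sum\theta_l(x_{l+1}-x_l)$ with $0\le\theta_l\le2K^2$. For $w=v_n-v_k$, this gives

$$w=\sum\theta_l\Delta_l+y,\qquad y=\sum\theta_l(x_{l+1}'-x_l')-(x_n'-x_k')\in V(M').$$

In particular, $\|y\|\le\|w\|+\Gamma\sqrt\delta$. Since the $\theta_l$ are nonnegative, (10) and (11) imply

$$\Phi_k=-2\langle v_k,w\rangle-\|w\|^2\le\Gamma\delta+\Gamma\sqrt\delta\,\|w\|-\|w\|^2\le\Gamma_1\delta$$

for a constant $\Gamma_1>1$. Thus $\Phi_{k+K}\le(1-1/\Gamma_1)\Phi_k$, and

$$\Phi_k\le4K^2(1-1/\Gamma_1)^{\lfloor k/K\rfloor},\qquad0\le k\le n.\tag{12}$$

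If $M=M'$ and $n\ge K$, then $v_{n-K}\in V(M')$. So (11) gives $\|v_n\|\le\|v_{n-K}\|\le\Gamma\sqrt{\Phi_{n-K}}$. This proves the first assertion, which is trivial for $n<K$. For the second, use (12) with $n+1$ in place of $n$ and with $k=n$, and then apply (4). ∎

Now fix *scores* $\sigma_e(x)=\varphi_e(R_ex)$, where the functions $\varphi_e$ are Lipschitz. Given $c\in\mathbb R^E$, call $e$ *admissible at $x$* if it maximizes $\sigma_e(x)+c_e$. A sequence $(x_n,e_n)$ is *admissible* if each $e_n$ is admissible at $x_n$. It *accumulates on* a cycle $(\bar x_l,\bar e_l)$ if there are $n_k\to\infty$ with $(x_{n_k+l},e_{n_k+l})\to(\bar x_l,\bar e_l)$ for every $l$.

**Proposition 3.1:** *There is a set $\mathcal N\subset\mathbb R$ of Hausdorff dimension zero, depending only on the system and the scores, with the following property. Suppose $c_{e'}-c_e\notin\mathcal N$ whenever $e\ne e'$. Let $(x_n,e_n)_{n\ge0}$ be bounded and admissible, with $x_{n+1}-T_{e_n}x_n\to0$.*

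*Then the sequence accumulates on an admissible cycle. If this cycle is proper and the system is rigid, then $\{x_n\}$ converges to the cycle and $\{e_n\}$ is eventually periodic.*

**Proof:** We first construct $\mathcal N$. Fix $K$ and $e\ne e'$. Let $Z$ be the set of numbers $z=c_{e'}-c_e$, where $c$ ranges over the vectors admitting a minimal set $M$ of admissible trajectories with these two properties:

* $M$ has order $K$;
* its subshift of symbols satisfies (7), with $W_n$ defined from $e,e'$ as in Lemma 2.2.

Choose one such pair $(c,M)$ for each $z\in Z$.

Let $\omega\in W_n(z)$. Then $M$ contains trajectories with points $x_l$ and $\tilde x_l$ whose symbols from time $0$ begin with $\omega e$ and $\omega e'$, respectively. Admissibility gives

$$\sigma_e(\tilde x_n)-\sigma_{e'}(\tilde x_n)\le z\le\sigma_e(x_n)-\sigma_{e'}(x_n).$$

By the first assertion of Lemma 3.2,

$$z=\sigma_e(x_n)-\sigma_{e'}(\tilde x_n)+O(\rho^n).$$

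Both scores on the right are functions of selected residuals. If also $\omega\in W_n(z')$, the second assertion of Lemma 3.2 therefore gives $|z-z'|=O(\rho^n)$, uniformly on $Z$. By Lemma 2.3, $Z$ has dimension zero.

Let $\mathcal N$ be the union of these countably many sets $Z$. A rigid system has only countably many proper cycles. In that case, also include in $\mathcal N$ all the numbers $\sigma_e(\bar x)-\sigma_{e'}(\bar x)$ with $\bar x$ on a proper cycle.

We next find a cycle. The limits of shifts of $(x_n,e_n)$ form a nonempty compact invariant set of admissible trajectories. Choose a minimal subset $M$. By Lemmas 2.2 and 3.1 and the choice of $c$, its subshift is finite. A trajectory $(\bar x_l,\bar e_l)\in M$ thus has symbols of some period $m$. Compare this trajectory with its shift by $m$, using Lemma 3.2 and starting arbitrarily far in the past. This yields $\bar x_{l+m}=\bar x_l$, so the trajectory is a cycle.

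Finally, suppose that the cycle is proper and the system is rigid. There are no ties on the cycle, so for all small $\delta>0$, the letter $\bar e_l$ is the only admissible one within distance $2\delta$ of $\bar x_l$.

Put $T=T_{\bar e_{m-1}}\cdots T_{\bar e_0}$. If $\|Tx-\bar x_0\|=\|x-\bar x_0\|$, then (4) shows that the $m$ residuals starting from $x$ equal those of the cycle. Hence $Tx=x$, and rigidity gives $x=\bar x_0$. By compactness, $T$ maps the closed $\delta$-ball about $\bar x_0$ into a concentric ball of radius $\delta'<\delta$.

Take $n$ so large that all subsequent errors are below $(\delta-\delta')/m$. If $\|x_n-\bar x_0\|\le\delta$, induction gives

$$e_{n+l}=\bar e_l,\quad\|x_{n+l}-\bar x_l\|\le2\delta\quad(0\le l<m),\qquad\|x_{n+m}-\bar x_0\|\le\delta.$$

These conclusions then repeat forever. We may assume that the times $n_k$ with $x_{n_k}\to\bar x_0$ are congruent modulo $m$. Since $\delta$ can be arbitrarily small, convergence follows. ∎

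**Theorem 3.1:** *Assume (C1) and (C2). For all offsets outside a set of Hausdorff dimension at most $s+t-1$, every run of Algorithm 3.1 is bounded and accumulates on a proper cycle. If system (8) is rigid, the run converges to that cycle and its selections are eventually periodic.*

**Proof:** Take $\sigma_{(i,j)}(x)=d(x,C_i)+d(Ax,Q_j)$ and $c_{(i,j)}=a_i+b_j$. For $e$ admissible at $x$,

$$\sigma_e(x)\ge F(x)-\max_{e'}c_{e'}>0.\tag{13}$$

Thus every admissible cycle is proper. For fixed $p_e\in D_e$, inequality (3) gives

$$\|T_ex\|^2\le\|x\|^2-\kappa\|R_ex\|^2+2\tau\|p_e\|\,\|R_ex\|.$$

By (13) and coercivity, $\|T_ex\|\le\|x\|$ whenever $\|x\|$ is large and $e$ is admissible. So there is $r$ with $\|x_{n+1}\|\le\max\{\|x_n\|,\|u\|,r\}$. The run is therefore bounded, and $x_{n+1}-T_{e_n}x_n\to0$.

Apply Proposition 3.1. For $e\ne e'$, the difference $c_{e'}-c_e$ is a nonzero linear functional of $(a,b)$. The excluded offsets thus lie in finitely many linear images of $\mathcal N\times\mathbb R^{s+t-1}$, each of dimension at most $s+t-1$. ∎

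We next show that rigidity is generic.

**Lemma 3.3:** *Fix $\tau$ and the sets $D_e$. Let $B_e(\theta)$ be $C^2$ functions on an open set $\Theta\subset\mathbb R^N$, with $\tau\|B_e(\theta)\|^2<2$. For almost every $\theta$, the following holds. If two cycles have the same symbols $e_k$ and residuals $R_k$, and differ by $v$, then*

$$\sum_k\big\langle R_k,\partial_\xi B_{e_k}(\theta)v\big\rangle=0\qquad\text{for all }\xi\in\mathbb R^N.\tag{14}$$

*Here the sum is over a common period, and $\partial_\xi$ is the directional derivative.*

**Proof:** By countability, we may fix a compact cube in $\Theta$, a period, a symbol sequence with that period, and a bound on the points of the cycles. To each such cycle with parameter $\theta$, associate $G\in\mathbb R^N$ by

$$\langle G,\xi\rangle=\sum_k\langle R_k,\partial_\xi B_{e_k}(\theta)x_k\rangle.$$

The pairs $(\theta,G)$ form a compact set. It suffices to show that almost every $\theta$ has at most one $G$.

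Consider two cycles with parameters $\theta$ and $\theta'$, using primes for the second. Write

$$\varepsilon=\|\theta-\theta'\|,\qquad B_k=B_{e_k}(\theta),\qquad\Delta_k=B_k-B_k',\qquad g_k=B_k^*R_k.$$

Direct expansion gives

$$\begin{aligned}\langle R_k,\Delta_kx_k\rangle-\langle R_k',\Delta_kx_k'\rangle={}&\langle g_k-g_k',x_k-x_k'\rangle-\langle R_k-R_k',B_kx_k-B_k'x_k'\rangle\\&+\langle R_k-R_k',\Delta_k(x_k+x_k')\rangle.\end{aligned}$$

By Taylor's formula, the left sides sum to $\langle G-G',\theta-\theta'\rangle+O(\varepsilon^2)$. On the right, apply (6) to the first term and firm nonexpansiveness to the second. With $d_k=\|R_k-R_k'\|$, we have $\|g_k-g_k'\|\le\|B_k\|d_k+O(\varepsilon)$. Hence

$$\langle G-G',\theta-\theta'\rangle\le\sum_k\Big[-\Big(1-\frac\tau2\|B_k\|^2\Big)d_k^2+O(\varepsilon)d_k\Big]+O(\varepsilon^2)\le\Gamma\varepsilon^2,$$

with $\Gamma$ uniform on the cube.

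The relation $\theta\mapsto\Gamma\theta-G$ is therefore monotone. On each line parallel to the $i$th axis, its $i$th coordinate is a monotone relation of one variable, so it is multivalued at only countably many points. The set of all $\theta$ at which this coordinate is multivalued is $\sigma$-compact. By Fubini's theorem, it is null. ∎

**Theorem 3.2:** *Suppose $C=\bigcap_iC_i$ and $Q=\bigcap_jQ_j$ are nonempty, and fix $\tau>0$. For Lebesgue-almost every $A$ satisfying (C1) and (C2), and all offsets outside a set of Hausdorff dimension at most $s+t-1$ depending on $A$, the following hold.*

1. *Every run of Algorithm 3.1 converges to a cycle, and its selections are eventually periodic.*
2. *The sum $\bar q$ of the residuals in $H_2$ over this cycle strictly separates $A(C)$ from $Q$.*

**Proof:** Consider a proper cycle of (8), with residuals $R_k=(r_k,q_k)$. Put $g_k=r_k+A^*q_k$ and $\bar q=\sum q_k$. For $p\in C$ and $y\in Q$, inequality (3) gives

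$$\langle r_k,x_k-p\rangle+\langle q_k,Ax_k-y\rangle\ge\|R_k\|^2.$$

By (6), $\sum r_k=-A^*\bar q$ and $\sum\langle g_k,x_k\rangle\le\frac12\tau L(A)\sum\|R_k\|^2$. Summing over the cycle, we obtain

$$\langle\bar q,Ap-y\rangle\ge\Big(1-\frac{\tau L(A)}2\Big)\sum\|R_k\|^2>0.$$

This proves the separation property and shows that $\bar q\ne0$.

Apply Lemma 3.3 with $\theta=A$. Equation (14) says that $\langle\bar q,Xv\rangle=0$ for every linear map $X:H_1\to H_2$. Hence $v=0$. System (8) is thus rigid for almost every $A$ satisfying (C2), and Theorem 3.1 applies. ∎

Formula (2) contains two projections, but selecting them requires a *scan* of all $s+t$ distances. Theorem 3.2 makes all but finitely many scans unnecessary.

**Corollary 3.1:** *For $A$ and offsets as in Theorem 3.2, the first $n$ iterates of any run can be computed with $2n+O(1)$ projections, including those used for selection. The constant depends on the run.*

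**Proof:** After a scan at $x$, store $x$, the selected pair, and the gap $\mu(x)$ between the two largest values of $\sigma_e(x)+c_e$. Reuse this pair at any later iterate whose distance from $x$ is less than $\mu(x)/(2+2\|A\|)$. The scores are $(1+\|A\|)$-Lipschitz, so the run is unchanged.

If there were infinitely many scans, a subsequence of the scanned points would converge to a point of the cycle. The gap is continuous and positive there. One of those scans would then have made a later one unnecessary, a contradiction. ∎

For one family, the offsets can be replaced by weights.

**Algorithm 3.2:** Fix $\tau\in(0,2)$, weights $w_1,\dots,w_s>0$ and $x_0\in\mathbb R^d$. Compute

$$i_n\in\arg\max_i\,w_i\,d(x_n,C_i),\qquad x_{n+1}=x_n-\tau(x_n-P_{C_{i_n}}x_n).$$

**Theorem 3.3:** *Let $C_1,\dots,C_s\subset\mathbb R^d$ be nonempty closed convex sets, at least one of them bounded, and fix $\tau\in(0,2)$. For Haar-almost all rotations $(U_1,\dots,U_s)\in SO(d)^s$, the following holds. For all weights outside a set of Hausdorff dimension at most $s-1$, every run of Algorithm 3.2 on the sets $U_iC_i$ converges to a cycle.*

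**Proof:** Take $B_i=U_i^*$ and $D_i=C_i$. Suppose two cycles with symbols $i_k$ differ by $v\ne0$. Put

$$g_k=x_k-P_{U_{i_k}C_{i_k}}x_k,\qquad\bar g_i=\sum_{k:\,i_k=i}g_k.$$

Apply Lemma 3.3 in charts of $SO(d)^s$. For almost all rotations, it gives $\langle\bar g_i,Xv\rangle=0$ for every skew-symmetric $X$, so $\bar g_i$ is parallel to $v$. By Lemma 2.1 it is also orthogonal to $v$. Hence $\bar g_i=0$. For any $p_i\in U_iC_i$, relations (3) and (6) now yield

$$\sum\|g_k\|^2\le\sum\langle g_k,x_k-p_{i_k}\rangle=\frac\tau2\sum\|g_k\|^2.$$

So the cycles are not proper, and the system is rigid.

If the rotated sets have a common point, (4) shows that the run is Fejér monotone and its residuals tend to zero. It then converges to a common point, which is a cycle of period one.

Otherwise, for fixed weights, the selected distance is bounded away from zero and tends to infinity with $\|x\|$. The run is bounded as in Theorem 3.1. For a sufficiently large integer $N$, it is admissible for

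$$\varphi_i(R)=\log\max\{\|R\|,1/N\},\qquad c_i=\log w_i,$$

and any cycle on which it accumulates is proper. Apply Proposition 3.1 and take the union of the exceptional sets over $N$. ∎

**Remark 3.2:** Exceptional weights do occur. For the sets $\{0\},\{1\}\subset\mathbb R$ and $\tau<1$, Algorithm 3.2 reduces on an invariant interval to a contracted rotation. Its rotation number is irrational for uncountably many ratios $w_1/w_2$; see [17].

We now show that generic weights or offsets alone do not ensure convergence. The construction uses a Toeplitz pattern [18]. It also uses a convex set that steers alternating projections along a prescribed path, an idea familiar from Hundal's example [19].

**Theorem 3.4:** *There exist a compact convex set $D_1$ and affine subspaces $D_2,D_3,D_4$ in $\mathbb R^{12}$ with $d(D_1,D_2)\ge1$, a number $\beta\in(0,1/4)$, and a set $\mathcal B\subset(1-\beta/2,1+\beta/2)$ of positive measure with the following property. Suppose*

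$$|w_i-1|\le\beta,\quad|b_i|\le\beta\quad(1\le i\le4),\qquad\varrho:=\frac{w_1+b_1-b_3}{w_3}\in\mathcal B.$$

*Then for some $x_0$, the iteration*

$$i_n\in\arg\max_i\{w_i\,d(x_n,D_i)+b_i\},\qquad x_{n+1}=P_{D_{i_n}}x_n$$

*is bounded, meets no ties, and does not converge to a cycle.*

**Proof:** Notation is local to this proof. The number $\beta$ is sufficiently small, and all constants in $O(\cdot)$ are absolute.

Write points as $(h,p,r,\xi,y,z)$ with $y,z\in\mathbb R^4$. Put $\chi=\frac12(1,1,1,1)$ and $J=\operatorname{diag}(1,2,3,4)$. Define

$$\begin{aligned}D_1&=K\times\{\|z\|\le1\},&D_3&=\{\tfrac45h-\tfrac35p+\beta(\xi-\langle\chi,z\rangle)=1\},\\D_2&=\{h=0\},&D_4&=\{p=\tfrac9{10},\ r=\tfrac1{10},\ y=Jz\}.\end{aligned}$$

The compact convex set $K\subset\mathbb R^8$ is constructed in Step 3. It lies in $\{h\ge1,\ p=0\}$ and within distance $\beta$ of $(1,0,\dots,0)$.

Alternation between $D_1$ and $D_2$ will run through a list of pairs $(\xi_k,y_k)$ while $z$ stays fixed. When $\xi_k$ drops below a threshold depending on $z$, the sets $D_3$ and $D_4$ will update $z$ and restart the list.

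*Step 1: the order of selection.* In the limit $\beta=0$, consider the following points with $\xi=0$ and $y=z=0$.

| Point $(h,p,r)$ | $d(\cdot,D_1)$ | $d(\cdot,D_2)$ | $d(\cdot,D_3)$ | $d(\cdot,D_4)$ |
|---|---|---|---|---|
| $X_1=(1,0,0)$ | $0$ | $1$ | $0.2$ | $\sqrt{0.82}$ |
| $X_2=(0,0,0)$ | $1$ | $0$ | $1$ | $\sqrt{0.82}$ |
| $X_3=(0.8,-0.6,0)$ | $\sqrt{0.4}$ | $0.8$ | $0$ | $\sqrt{2.26}$ |
| $X_4=(0.8,0.9,0.1)$ | $\sqrt{0.86}$ | $0.8$ | $0.9$ | $0$ |

Here $X_i=P_{D_i}X_{i-1}$ for $i=2,3,4$. For small $\beta$, start at a point of $D_1$ with $\|z\|\le2\beta$. The corresponding points and scores differ from the table by $O(\beta)$. Thus $D_2$ is selected first, followed by $D_1$ or $D_3$. A selection of $D_3$ is followed by $D_4$ and then $D_1$.

Put

$$\mu=\frac{\beta^2}{1+2\beta^2},\qquad S=(I+J^2)^{-1},\qquad\Lambda=S(I-\mu\chi\chi^{T}).$$

Projecting $(0,0,r,\xi,y,z)$ onto $D_3$ and then onto $D_4$ replaces $z$ by

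$$z^+=\Lambda z-(\mu/\beta)S\chi+S(\mu\xi\chi+Jy).\tag{15}$$

Since $\|\Lambda\|\le\|S\|=1/2$, the equation $\bar z=\Lambda\bar z-(\mu/\beta)S\chi$ has a solution with $\|\bar z\|\le\beta$.

*Step 2: periodic solutions of the linear recursion.* As a product of two positive definite matrices, $\Lambda$ is diagonalizable with positive eigenvalues. An eigenvector orthogonal to $\chi$ would be an eigenvector of $S$, hence a multiple of a coordinate vector, which is impossible. In particular, the eigenvalues are simple. By the Vandermonde determinant, the functionals $z\mapsto\langle\chi,\Lambda^mz\rangle$ are independent for any four distinct exponents $m$ in arithmetic progression.

For $n\ge1$, let $\nu(n)$ be the exponent of $2$ in $n$. For $j\ge0$, define

$$\zeta_n^j=\Lambda^m\psi_j,\qquad m\equiv n-2^j-1\pmod{2^{j+1}},\quad0\le m<2^{j+1}.$$

We choose $\psi_j\in\mathbb R^4$ so that

$$\langle\chi,\zeta_n^j\rangle=\begin{cases}1,&\nu(n)>j,\\0,&\nu(n)\in\{j-1,j\}.\end{cases}\tag{16}$$

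This is possible because the exponents involved are $i2^{j-1}-1$ with $1\le i\le4$ when $j\ge1$, and $0,1$ when $j=0$. With $\eta_j=\psi_j-\Lambda^{2^{j+1}}\psi_j$, we have

$$\zeta_{n+1}^j=\Lambda\zeta_n^j+\mathbf 1_{\{\nu(n)=j\}}\,\eta_j.\tag{17}$$

Given a decreasing positive sequence $\{\ell_j\}$, put

$$f_j(\xi)=J^{-1}\big((\ell_{j+1}-\xi)S^{-1}\eta_j-\mu\xi\chi\big),\qquad\ell_j\le\xi\le2\ell_j.$$

When $y=f_j(\xi)$, formula (15) becomes

$$z^+-\bar z=\Lambda(z-\bar z)+(\ell_{j+1}-\xi)\eta_j.\tag{18}$$

There are $G_j\ge1$, depending only on $j$ and $\beta$, such that $\|\zeta_n^j\|\le G_j$ and $\|(\xi,f_j(\xi))\|\le\varepsilon_j:=G_j\ell_j$. Choose the $\ell_j$ successively so small that the ratios $N_j=\ell_j/\ell_{j+1}$ are nondecreasing integers, at least $3$, and

$$\varepsilon_0\le\beta^2,\qquad\varepsilon_{j+1}\le\frac{\varepsilon_j}{256},\qquad\varepsilon_j^2\le\beta^22^{-j}\ell_j,\qquad\varepsilon_{j+2}\le\beta2^{-j}\ell_{j+1}.\tag{19}$$

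*Step 3: the set $K$.* Consider the polygonal path in $\mathbb R^5$ with successive vertices

$$(2\ell_0,f_0(2\ell_0)),\ (\ell_0,f_0(\ell_0)),\ (2\ell_1,f_1(2\ell_1)),\ (\ell_1,f_1(\ell_1)),\ \dots$$

Number its segments from $0$, so that segment $2j$ is the graph of $f_j$. Divide each of the segments $2j$ and $2j+1$ into $N_j$ equal steps. This gives points $(\xi_k,y_k)$, $k\ge0$, with $\xi_k$ strictly decreasing to zero.

Put $\lambda_{2j}=64\varepsilon_j/N_j$ and $\lambda_{2j+1}=4\varepsilon_j/N_j$. The steps on segment $m$ have length at most $\lambda_m/2$, and $\lambda_{m+1}\le\lambda_m/16$.

Define $r_k\downarrow0$ by requiring $r_{k-1}-r_k=\lambda_m(2-l/N)$ when step $k$ is the $l$th of the $N$ steps on segment $m$. Put

$$v_k=(r_k,\xi_k,y_k),\qquad u_k=v_{k-1}-v_k.$$

Then $\|u_k\|^2\le5\lambda_m^2$ on segment $m$, and $\sum\|u_k\|=O(\beta^2)$. Choose numbers $h_k$ with

$$h_{k-1}=h_k+\frac{\|u_k\|^2}{h_k},\qquad1\le h_k\le1+\sum_{i>k}\|u_i\|^2.$$

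To obtain them, run the recursion backwards from $h_n=1$ and take a diagonal limit as $n\to\infty$. Let $K$ be the closed convex hull of the points $Y_k=(h_k,0,v_k)$. It lies where Step 1 requires.

We claim that

$$\frac{\langle u_k,u_i\rangle}{h_k}\ge\frac{\|u_i\|^2}{h_i},\qquad1\le k<i.\tag{20}$$

Suppose both steps lie on segment $m$, which has $N$ steps. Then

$$\langle u_k-u_i,u_i\rangle\ge\frac{(i-k)\lambda_m^2}N,\qquad\Big(\frac{h_k}{h_i}-1\Big)\|u_i\|^2\le25(i-k)\lambda_m^4,$$

and $25\lambda_m^2N\le1$ for small $\beta$. If the steps lie on segments $m<m'$, then

$$\langle u_k,u_i\rangle\ge\tfrac34\lambda_m\lambda_{m'}\ge12\lambda_{m'}^2\ge2\|u_i\|^2,$$

while $h_k/h_i\le2$. This proves (20).

By (20) and the Cauchy–Schwarz inequality, $\|u_k\|/h_k$ is nonincreasing. So the reverse of (20) holds for $k\ge i$. It follows that $\langle(-h_k,0,u_k),Y_{i-1}-Y_i\rangle$ is nonnegative for $i>k$ and nonpositive for $i\le k$. Telescoping gives $\langle(-h_k,0,u_k),Y_l-Y_k\rangle\le0$ for all $l$. Therefore

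$$P_K(0,0,v_{k-1})=Y_k,\qquad k\ge1.\tag{21}$$

The distance $d_k$ from $(0,0,v_k)$ to $K$ lies between $1$ and $h_k$. If $(\xi_k,y_k)$ lies on segment $2j$, then (19) gives

$$0\le d_k-1=O(\varepsilon_j^2/N_j)=O(\beta^22^{-j}\ell_{j+1}).\tag{22}$$

After the projection onto $D_4$ in Step 1, let $X$ denote the first eight coordinates. Then

$$X-Y_0=(-0.2,\,0.9,\,0.1,\,0,\dots,0)+O(\beta).$$

For step $i$ on segment $m$, this gives $\langle X-Y_0,Y_{i-1}-Y_i\rangle\ge(0.1-O(\beta))\lambda_m>0$. Hence $P_KX=Y_0$, so the list restarts exactly.

*Step 4: the run.* Put $c=(\varrho\sqrt{1+2\beta^2}-1)/\beta$. At $(0,0,v_k,z)$, the distance to $D_3$ is

$$\frac{1+\beta(\langle\chi,z\rangle-\xi_k)}{\sqrt{1+2\beta^2}}.$$

The score of $D_3$ minus that of $D_1$ thus has the sign of

$$\langle\chi,z\rangle-c-\xi_k-\delta_k,\qquad\delta_k=\frac{w_1\sqrt{1+2\beta^2}}{w_3\beta}(d_k-1)\ge0.\tag{23}$$

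By (22), $\delta_k=O(\beta2^{-j}\ell_{j+1})$ on segment $2j$.

Take $\theta_0\in[\ell_0,2\ell_0)$. Given $\theta_j\in[\ell_j,2\ell_j)$, define $k_j$, $g_j$ and $\theta_{j+1}$ by

$$\xi_{k_j}\le\theta_j<\xi_{k_j-1},\qquad g_j=\ell_{j+1}-\xi_{k_j},\qquad\theta_{j+1}=\theta_j+g_j.$$

Each of the $N_j$ cells of $[\ell_j,2\ell_j)$ is translated onto $[\ell_{j+1},2\ell_{j+1})$. So if $\theta_0$ is uniformly distributed, every $\theta_j$ is too.

Call $\theta_0$ *good* if, for every $j$, the number $\theta_j$ is at least $2^{-j-3}\ell_{j+1}$ away from both ends of its cell. The proportion of good values is at least $1-\sum_j2^{-j-2}=1/2$. Let $\mathcal B$ be the set of $\varrho$ for which $\theta_0=\langle\chi,\bar z\rangle-c$ is good. It has positive measure, and its elements are $1+O(\beta^2)$.

For $\varrho\in\mathcal B$, put

$$z_n=\bar z+\sum_{j\ge0}g_j\zeta_n^j,\qquad n\ge1.$$

Since $\|g_j\zeta_n^j\|\le2\varepsilon_j$, we have $\|z_n\|\le2\beta$. If $\nu(n)=j$, then (16) and (19) give

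$$\langle\chi,z_n\rangle-c=\theta_0+\sum_{i<j}g_i+O(\varepsilon_{j+2})=\theta_j+O(\beta2^{-j}\ell_{j+1}).$$

For small $\beta$, expression (23) with $z=z_n$ is therefore negative for all $k<k_j$ and positive for $k=k_j$.

Starting from $(Y_0,z_n)$, the iteration alternates between $D_2$ and $D_1$, following (21), until it reaches $(0,0,v_{k_j},z_n)$. It then selects $D_3$, $D_4$ and $D_1$. By (17) and (18), it arrives at $(Y_0,z_{n+1})$.

The run from $x_0=(Y_0,z_1)$ is thus bounded and meets no ties. Since $k_j\to\infty$, its coordinate $p$ vanishes on arbitrarily long blocks of consecutive iterates. Yet $p=9/10$ infinitely often. Hence the run does not converge to a cycle. ∎

**Remark 3.3:** Taking all $b_i=0$ shows that the rotations cannot be omitted from Theorem 3.3. For Theorem 3.2, take all $w_i=1$ and

$$s=1,\quad C_1=\mathbb R^{12},\quad Ax=(x,x,x,x),\quad Q_j=\{(y^1,\dots,y^4):y^j\in D_j\},\quad\tau=1.$$

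Each family has a common point, (C1) holds with $\gamma\ge1/2$, and $L(A)=1$. With $\alpha_n\equiv0$, Algorithm 3.1 is the iteration of Theorem 3.4. For this particular $A$, it has a run converging to no cycle for a set of offsets of positive measure.

## 4. Concluding remarks

For inconsistent coercive problems in Euclidean spaces, we have obtained a counterpart of the Gubin–Polyak–Raik cycle theorem for the selection technique. With a constant stepsize and generic offsets, every run accumulates on a cycle. If each family has a common point and the operator is also generic, every run converges to a cycle, and that cycle certifies infeasibility. No smoothness, curvature or algebraic structure of the sets is needed. Theorem 3.4 shows that genericity of the operator cannot be dropped.

The proofs give no bound on the period or on the time at which the selections become periodic. They also leave open whether convergence holds for every operator when all sets are polyhedral, whether zero offsets suffice for generic data, and what happens in infinite dimensions.
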